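# Blind decoding of Gaussian channels with ISI: third-order coding rate, all-pass filters, Pell numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One power-limited code and one decoder must have error probability at most $\varepsilon<1/2$ on every real Gaussian ISI channel with $l+1$ taps whose mutual information under white Gaussian input is at least $C>0$. The taps and the noise level are unknown, within a range polynomial in the blocklength $n$. For every fixed $l\ge1$ we determine the largest size of such a code up to a constant factor. Compared with a receiver that knows the channel, blind decoding loses $\kappa_l\ln n+\nu_l\ln\ln n+O(1)$ nats. Here $\kappa_l$ is an explicit rational number, and $\nu_l$ is $1$ if the number of taps is one of the Pell numbers $5,12,29,\dots$ and $0$ otherwise. If $l\to\infty$ and $l=n^{o(1)}$, the loss is $\big(\frac{2-\sqrt2}{4}+o(1)\big)\,l\ln n$.

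## I. Introduction

We study the real channel with intersymbol interference (ISI)

$$y_i=\sum_{j=0}^{l}h_jx_{i-j}+\sigma z_i,\qquad i=1,\dots,n+l. \tag{1}$$

The input $x\in\mathbb R^n$ is extended by zeros and satisfies $\|x\|^2\le n$. The $z_i$ are independent standard normal variables. Neither terminal knows $h$ or $\sigma$.

The capacity of classes of Gaussian channels goes back to Root and Varaiya [2]. Feder and Lapidoth [3] showed that a decoder ignorant of the taps can attain the random coding exponent of maximum likelihood decoding. Farkas [1] argued for blind decoding in place of training when the delay is limited, and proposed a maximum mutual information decoder for $l=\lfloor\log_2n\rfloor$. Huleihel and Merhav [4] gave an explicit universal metric for $l=o(\sqrt n)$. Elkayam and Feder [5], [6] have recently treated general families of metrics and multi-antenna ISI channels.

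Rates and exponents do not show how many nats the unknown channel costs in a block of given length. For the known channel without ISI, the logarithm of the best code size is $nC-\sqrt{nV}Q^{-1}(\varepsilon)+\frac12\ln n+O(1)$, where $V$ is the dispersion [7], [8]. For unknown memoryless channels, second-order terms are studied in [9], [10]. Merging the decoders of a grid of channels, or the analogy with Bayes mixtures [11], suggests a cost of $\frac12\ln n$ per unknown tap. We know of no earlier determination of this cost for (1).

We consider all channels whose white-input mutual information is at least $C$, with $\|h\|\le n$ and $1/n\le\sigma\le n$. For fixed $l\ge1$, $C>0$ and $0<\varepsilon<1/2$, we prove that the best blind code for this class has

$$\ln M=nC-\sqrt{nV}\,Q^{-1}(\varepsilon)+\Big(\frac12-\kappa_l\Big)\ln n-\nu_l\ln\ln n+O(1).$$

For $2,3,4,5,6,7$ taps, $\kappa_l$ equals $0,\frac14,\frac13,\frac12,\frac58,\frac45$. An informed receiver has the same expansion without $\kappa_l$ and $\nu_l$. The converse covers all codes, including those with training symbols. If $l\to\infty$ and $l=n^{o(1)}$, which includes the regime of [1], the cost per tap is asymptotic to $\frac{2-\sqrt2}4\ln n\approx0.146\ln n$.

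The reason is that the output spectrum reveals the magnitude of the frequency response, so the code pays only for the phase information that the magnitude leaves open. For example, let $h$ be proportional to $(a,1-a^2,-a)$. The magnitude response is constant up to $O(a^2)$, so the output spectrum does not distinguish the values $|a|\le n^{-1/4}$. A receiver that has decoded the codeword knows $a$ to within about $n^{-1/2}$. It has therefore learned $\frac14\ln n$ nats besides the message. For longer channels we must count the nearly all-pass filters, and this is the main work of the paper.

Several tools are borrowed: the merging of decoders [3], [6], the random coding union bound [7], and an auxiliary output law adapted to all codeword statistics [13]. Watanabe's theory of singular models [12] relates $\ln n$ and $\ln\ln n$ terms to volumes of sublevel sets. The bound for growing $l$ uses Onsager's smearing of charges [14]. No result of [1] is assumed.

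The paper is arranged as follows. Section II gives the definitions. Section III proves the theorem for fixed $l$, and Section IV tabulates it. Section V treats growing $l$ and discusses the results.

## II. Definitions

Put $L=l+1$, $N=n+l$, $\delta=n^{-1/2}$ and $[l]=\{1,\dots,l\}$. A channel is a pair $\theta=(h,\sigma)$, with transition density $W_\theta$ and transfer polynomial $H(z)=\sum_jh_jz^j$. With $\langle\cdot\rangle$ denoting the average over the unit circle, let

$$I(\theta)=\tfrac12\big\langle\ln(1+|H|^2/\sigma^2)\big\rangle .$$

The norm $\|\cdot\|$ is the Euclidean or the operator norm, and $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. The empirical autocorrelations of a sequence $v$ are $\hat r_j(v)=\frac1n\sum_iv_iv_{i+j}$.

Fix $C>0$ and $0<\varepsilon<1/2$. Let $Q$ be the standard normal tail function, and put

$$P=e^{2C}-1,\qquad V=\tfrac12(1-e^{-4C}),\qquad t_n=nC-\sqrt{nV}\,Q^{-1}(\varepsilon).$$

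Throughout, $1\le l\le n^{1/10}$ and $n\ge n_0(C,\varepsilon)$. The positive constants $K,c$ depend only on $C,\varepsilon$ and may change from line to line. The constants $K_l,c_l$ may also depend on $l$.

**Definition 1.** Let

$$\mathcal F=\{(h,\sigma):h\in\mathbb R^L,\ I(h,\sigma)\ge C,\ \|h\|\le n,\ 1/n\le\sigma\le n\}.$$

$M_l^{\rm blind}(n)$ is the largest size of a deterministic code, with $\|x\|^2\le n$ for all codewords, for which one decoder has average error probability at most $\varepsilon$ on every channel in $\mathcal F$. The number $M_l^{\rm inf}(n)$ is defined in the same way, except that the decoder is informed of the channel.

**Definition 2.** Let $T(x)=\int_0^x\lceil t\rceil\,dt$, the piecewise linear interpolation of the triangular numbers. For $m\ge1$ define $\lambda_m$ by

$$T(\lambda_m)=\Big\lfloor\frac{(m+1)^2}{4}\Big\rfloor=T(\lfloor m/2\rfloor)+T(\lceil m/2\rceil). \tag{2}$$

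Put $\kappa_l=(l-\lambda_l)/2$. Put $\nu_l=1$ if $l\ge2$ and $\lambda_l$ is an integer, and $\nu_l=0$ otherwise.

**Definition 3.** For $0<\rho\le1/3$, let

$$v_l(\rho)=\sup_F\ \operatorname{vol}\big\{h\in\mathbb R^L:\ \big|\ln|H|-F\big|\le\rho\text{ on the unit circle}\big\},$$

where $F$ runs over continuous functions with $|F|\le1$. With $k=\lfloor l/2\rfloor$, let $\mathcal E_l(\rho)\subset\mathbb R^l$ be the set of pairs $(p,q)$ of real monic polynomials of degrees $k$ and $l-k$ with

$$\|p-z^k\|_1\le\tfrac1{10},\qquad \|q-z^{l-k}\|_1\le\tfrac1{10},\qquad \|pq-z^l\|_1\le\rho .$$

## III. Lemmas, Theorem

Lemma 1 collects the arithmetic of $\lambda_m$. Lemma 2 constructs many nearly all-pass filters. Lemmas 3 and 4 show that no magnitude response in Definition 3 is shared by substantially more filters. Lemma 5 allows small dependent remainders to be dropped from a normal approximation. Lemma 6 is the converse. Lemmas 7 and 8 analyse a blind decoder with random codewords, and Lemma 9 selects one codebook for all channels.

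**Lemma 1.**

(a) $0.08<\lambda_m-m/\sqrt2<0.3$ for all $m\ge1$.

(b) $\lambda_{a+b}\le\lambda_a+\lambda_b$, with equality only for $a=b=2$. In particular, $\lambda_m<m$ for $m\ge2$.

(c) $\lambda_m$ is an integer exactly when $m+1$ is one of the Pell numbers $2,5,12,29,70,\dots$

*Proof.* Since $x(x+1)\le2T(x)\le(x+\frac12)^2$, we have

$$-\tfrac12\le(\lambda_m+\tfrac12)^2-\tfrac12(m+1)^2\le\tfrac14 .$$

Hence $d_m=\lambda_m-m/\sqrt2$ lies in $(0.16,0.23)$ for $m\ge7$. The first six values of $\lambda_m$ are $1,\frac32,\frac73,3,\frac{15}4,\frac{22}5$. To three decimals, they give $d_m=0.293,\,0.086,\,0.212,\,0.172,\,0.214,\,0.157$. This proves (a).

It also gives $d_a+d_b>0.23>d_{a+b}$ unless $a=b=2$. Since $\lambda_4=2\lambda_2$, (b) follows.

Finally, $\lambda_m$ equals the integer $J$ exactly when $(2J+1)^2-2(m+1)^2=\pm1$, the sign being forced by the parity of $m$. This is Pell's equation. ∎

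**Lemma 2.** For fixed $l$ and all small $\rho$,
$$\operatorname{vol}\mathcal E_l(\rho)\ge c_l\,\rho^{\lambda_l}\big(\ln\tfrac1\rho\big)^{\nu_l}.$$
For all even $l$ and $\rho\le1/400$, $\ \operatorname{vol}\mathcal E_l(\rho)\ge L^{-KL}\rho^{\lambda_l}$.

*Proof.* For $l=1$ and small $\rho$, the set is an interval of length $2\rho$. For $l\ge2$, write $z^l-1=p_0q_0$ with real monic factors of degrees $k$ and $l-k$. They are coprime, so multiplication is a local diffeomorphism at $(p_0,q_0)$. Hence there is $\alpha_l\in(0,\frac1{40l}]$ with the following property. Any measurable set of polynomials

$$z^l-1+\sum_{j=1}^le_jz^{l-j},\qquad |e_j|\le\alpha_l,$$

has a preimage within $\ell_1$ distance $1/20$ of $(p_0,q_0)$ whose volume is at least $\alpha_l^{\,l}$ times its own.

For even $l$ we may take $p_0=z^k-1$, $q_0=z^k+1$ and $\alpha_l=\frac1{40l}$. Indeed,

$$(p_0+a)(q_0+b)-(z^l-1)=z^k(a+b)+(a-b)+ab .$$

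The linear part is invertible and does not decrease the $\ell_1$ norm. By the contraction principle, the image of the ball of radius $1/20$ covers the ball of radius $1/40$. The map is $3$-Lipschitz there, so its Jacobian is at most $3^l$.

Let $J=\lfloor\lambda_l\rfloor\le l-1$, and let $s>0$ satisfy $s^{J+1}\le\rho/2$. Take the preimage of the box $|e_j|\le\alpha_l\min(1,\rho s^{-j})$, and multiply all zeros of both factors by $s$. The products are then within $s^l+\rho/40\le\rho$ of $z^l$. The conditions on the separate factors hold for fixed $l$ because $s$ is small. In the even case they hold because $s^k\le\sqrt\rho\le1/20$.

By (2), the scaling multiplies volume by $s^{T(\lambda_l)}$. We obtain a subset of $\mathcal E_l(\rho)$ of volume at least

$$\alpha_l^{2l}\,s^{T(\lambda_l)}\prod_{j=1}^J\min(1,\rho s^{-j}).$$

For $s^{J+1}=\rho/2$ this is at least $\alpha_l^{2l}(\rho/2)^{\lambda_l}$, since $T(\lambda_l)=T(J)+(J+1)(\lambda_l-J)$.

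If $\lambda_l=J$, the bound equals $\alpha_l^{2l}\rho^J$ for every $s\in[\rho^{1/J},(\rho/2)^{1/(J+1)}]$. This range contains at least $c_l\ln\frac1\rho$ powers of $2$. They give disjoint subsets, as the constant term of $pq$ shows. ∎

For the upper bound we use the zeros as coordinates. Fix $F$ and $\rho$. Almost every $h$ in the set of Definition 3 has the form

$$H(z)=g\prod_{i\le k}(z-\gamma_i)\prod_{i>k}(1-\gamma_iz),$$

where now $0\le k\le l$, and $\gamma_1,\dots,\gamma_l$ are distinct points of the open unit disc. Each of the two groups is closed under conjugation. So $\gamma$ lies in the real $l$-dimensional space $E=\{\gamma\in\mathbb C^l:\gamma_{\tau i}=\bar\gamma_i\}$ for some involution $\tau$ that preserves the groups. With the Euclidean measure $d\gamma$ on $E$, the Jacobian of $(g,\gamma)\mapsto h$ has modulus $|g|^l\mathcal J$, where

$$\mathcal J=\prod_{i<j\le k}|\gamma_i-\gamma_j|\prod_{k<i<j}|\gamma_i-\gamma_j|\prod_{i\le k<j}|1-\gamma_i\gamma_j| .$$

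Moreover,

$$\ln|H(e^{\mathrm i\xi})|=\ln|g|-\sum_{j\ge1}\Sigma_j\cos j\xi,\qquad \Sigma_j=\frac1j\sum_i\gamma_i^j .$$

Thus $|g|\le e^2$, $g$ lies in a set of measure at most $K\rho$, and each $\Sigma_j$ lies in a fixed interval of length $4\rho$. Let $\mathcal Z\subset E$ be the set of $\gamma$ that occur. Then

$$v_l(\rho)\le L^{KL}\rho\ \sup_{F,k,\tau}\int_{\mathcal Z}\mathcal J\,d\gamma . \tag{3}$$

Suppose $l\ge2$. For each $\gamma$ choose, by a fixed rule, a minimum spanning tree of the points $\gamma_i$. Label an edge $e$ with the integer $a_e\ge0$ for which its length lies in $(2^{-a_e},2^{1-a_e}]$. A *cell* $\Omega$ is the set of $\gamma\in\mathcal Z$ with a given labelled tree.

The *clusters of level* $m\ge1$ are the connected components formed by the edges with $a_e\ge m$. Sums over $B$ run over the clusters of all levels, and a set is counted once for each level at which it is a cluster. Singletons contribute zero to all these sums.

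For $i\ne j$, let $a_{ij}$ be the number of clusters containing both $i$ and $j$. This is the least label on the path between them. Minimality of the tree and the triangle inequality give

$$2^{-a_{ij}}<|\gamma_i-\gamma_j|\le2l\cdot2^{-a_{ij}} . \tag{4}$$

For $S\subset[l]$ put

$$\Delta(S)=\prod_{i<j,\ i,j\in S}|\gamma_i-\gamma_j|,\qquad w(S)=2^{-\sum_B(|S\cap B|-1)_+}.$$

In particular, $w([l])=\prod_e2^{-a_e}$.

**Lemma 3.** Let $\Omega$ be a cell, and let $S$ be a random subset of $[l]$ with $\mathbb E|S|=x$. Then

$$\int_\Omega\exp\Big(\mathbb E\ln\frac{\Delta(S)\,w(S)}{w([l])}\Big)\,d\gamma\le L^{KL}\rho^x .$$

*Proof.* Define a Hermitian norm on $\mathbb C^l$ by

$$\|v\|_\Omega^2=\sum_i|v_i|^2+\sum_{e=ij}4^{a_e}\big(|v_i-v_j|^2+|v_{\tau i}-v_{\tau j}|^2\big).$$

Its inner product is real on $E$, so an orthonormal basis of $E$ is also one of $\mathbb C^l$. Let $t\in\mathbb R^l$ be the corresponding coordinates. On $\Omega$ we have $\|t\|\le3\sqrt l$. The form dominates $|v_1|^2+\sum_{e=ij}4^{a_e}|v_i-v_j|^2$, whose determinant is $\prod_e4^{a_e}$. Therefore $d\gamma\le w([l])\,dt$.

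Let $\Gamma_J$ be the volume of the parallelepiped spanned by $\nabla_t\Sigma_1,\dots,\nabla_t\Sigma_J$, with $\Gamma_0=1$. It is at most the sum of the moduli of the $J\times J$ minors of the Jacobian matrix. For one minor, fix the other $l-J$ coordinates. By Bézout's theorem, $(\Sigma_1,\dots,\Sigma_J)$ takes each value at no more than $J!$ points where that minor is nonzero. The area formula gives

$$\int_\Omega\Gamma_J\,dt\le2^l(6\sqrt l)^{l-J}J!\,(4\rho)^J\le L^{KL}\rho^J. \tag{5}$$

We claim that for every set $S$,

$$\Gamma_{|S|}\ge(9l^4)^{-|S|}\,\Delta(S)\,w(S). \tag{6}$$

Use induction on $J=|S|$. The distance of $\nabla_t\Sigma_J$ from the span of the earlier gradients is the dual norm of the functional $v\mapsto\sum_ju(\gamma_j)v_j$, for some real monic polynomial $u$ of degree $J-1$. This functional is real on $E$, so its norm may be computed on $\mathbb C^l$. Expand

$$\frac{u(z)}{\prod_{j\in S}(z-\gamma_j)}=\sum_{j\in S}\frac{b_j}{z-\gamma_j},\qquad\text{where }\sum_{j\in S}b_j=1 .$$

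Choose $i\in S$ with $|b_i|$ maximal. Then $|b_i|\ge1/l$, so

$$|u(\gamma_i)|\ge\frac{\Delta(S)}{l\,\Delta(S\setminus i)} .$$

Put $r=w(S)/w(S\setminus i)$. It equals $1$ if $J=1$, and $2^{-\max_{j\in S\setminus i}a_{ij}}$ otherwise. By (4), the other points of $S$ are at distance at least $r$ from $\gamma_i$. For $|z-\gamma_i|<r/l$, the $i$th partial fraction exceeds the sum of the moduli of the others, so $u$ has no zero there. Factoring $u$, we get

$$|u(z)/u(\gamma_i)-1|\le e^{1/3}-1<1\qquad\text{for }|z-\gamma_i|\le r/(3l^2).$$

Take $v_j=\big(r/(3l^2)-|\gamma_j-\gamma_i|\big)_+$. Then $\|v\|_\Omega\le3\sqrt l$, and every number $v_ju(\gamma_j)/u(\gamma_i)$ has nonnegative real part. So the dual norm is at least $r|u(\gamma_i)|/(9l^{5/2})$. Together with (6) for $S\setminus i$, this proves (6) for $S$.

Finally,

$$\rho^{-x}\exp\mathbb E\ln\big(\Delta(S)w(S)\big)\le\max_S\rho^{-|S|}\Delta(S)w(S)\le L^{KL}\sum_{J=0}^l\rho^{-J}\Gamma_J .$$

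Integrate, using (5) and $d\gamma\le w([l])\,dt$. ∎

**Lemma 4.** For $l\ge1$ and $0<\rho\le1/3$,

(a) $v_l(\rho)\le K_l\,\rho^{1+\lambda_l}\big(\ln\frac1\rho\big)^{\nu_l}$;

(b) $v_l(\rho)\le\big(L\ln\frac1\rho\big)^{KL}\rho^{1+l/\sqrt2}$.

*Proof.* For $l=1$ both parts follow from (3), since $\Sigma_1=\gamma_1$. Let $l\ge2$.

*Part (a) for $l\ne4$.* Put $\psi=(T-1)_+$. By (4),

$$\Delta(S)w(S)\ge2^{-\sum_B\psi(|S\cap B|)} .$$

If a cluster $B$ has $b$ points in the first group and $b'$ in the second, then by convexity of $T$ and (2),

$$\tbinom b2+\tbinom{b'}2+|B|-1=T(b)+T(b')-1\ge\psi(\lambda_{|B|}).$$

Hence (4) also gives $\mathcal J\,w([l])\le K_l\,2^{-\sum_B\psi(\lambda_{|B|})}$.

Write $\lambda=\lambda_l$. By Lemma 1(b), there is $\eta>0$ such that every partition of $l$ into two or more parts $m_i$ has $\sum_i\lambda_{m_i}\ge\lambda+2\eta$. Decrease $\eta$ so that $\lambda-\eta\ge1$ and $T$ is linear on each of $[\lambda-\eta,\lambda]$ and $[\lambda,\lambda+\eta]$.

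Let $x\in\{\lambda-\eta,\lambda,\lambda+\eta\}$, and give mass $x$ to $[l]$ at level $0$. Divide the mass of each cluster among its subclusters $B$ of the next level in proportion to $\lambda_{|B|}$. By Lemma 1(b), the mass $x_B$ of every cluster $B\ne[l]$ satisfies

$$x_B\le\frac{\lambda+\eta}{\lambda+2\eta}\,\lambda_{|B|}. \tag{7}$$

In particular, the singleton masses $x_i$ are below $1$.

Order the indices so that every cluster is consecutive, and lay intervals of lengths $x_i$ end to end. Let $S$ consist of the indices whose interval meets a uniformly shifted copy of $\mathbb Z$. Then $|S\cap B|$ has mean $x_B$ and takes only the values $\lfloor x_B\rfloor$ and $\lceil x_B\rceil$. Thus $\mathbb E\psi(|S\cap B|)=\psi(x_B)$, and Lemma 3 yields

$$\int_\Omega\mathcal J\,d\gamma\le K_l\,\rho^x\,2^{-\sum_B[\psi(\lambda_{|B|})-\psi(x_B)]}.$$

Let $m_0=\min_ea_e$ and $m_1=\max_ea_e-m_0$. The first $m_0$ levels have the single cluster $[l]$. Each of the next $m_1$ levels has a proper cluster of size at least two, which by (7) contributes at least $c_l$ to the sum in the exponent. No proper cluster contributes a negative amount. The three choices of $x$ therefore give

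$$\int_\Omega\mathcal J\,d\gamma\le K_l\,\rho^\lambda\,2^{-c_lm_1}\min\Big\{1,\ \big(\rho\,2^{m_0(\lfloor\lambda\rfloor+1)}\big)^\eta,\ \big(\rho\,2^{m_0\lceil\lambda\rceil}\big)^{-\eta}\Big\}.$$

At most $K_l(1+m_1)^l$ cells have given $m_0,m_1$, so the sum over $m_1$ converges. If $\lambda$ is not an integer, then $\lfloor\lambda\rfloor+1=\lceil\lambda\rceil$ and the sum of the minimum over $m_0$ is bounded. Otherwise that sum is at most $K_l\ln\frac1\rho$. Now apply (3).

*Part (a) for $l=4$.* Use as coordinates $g$ and the coefficients of the monic polynomials $p,q$ whose zeros are the two groups. These coordinates are bounded, and so is the Jacobian of the map to $h$. By Newton's identities, the coefficients $f_1,f_2,f_3$ of $pq=z^4+f_1z^3+\dots+f_4$ lie in fixed intervals of length $K\rho$.

If $k\ne2$, fix the factor of smaller degree. Three coefficients of the other factor are then confined to intervals of length $K\rho$, so the pairs $(p,q)$ have volume at most $K\rho^3$.

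If $k=2$, write $p,q=z^2+a_1z+a_2\pm(d_1z+d_2)$. Then

$$f_1=2a_1,\qquad f_2=a_1^2+2a_2-d_1^2,\qquad f_3=2a_1a_2-2d_1d_2 .$$

Given $d_1$, these equations successively confine $a_1,a_2,d_2$ to intervals of lengths $K\rho$, $K\rho$ and $K\min(1,\rho/|d_1|)$. The volume is at most $K\rho^3\ln\frac1\rho$. Since $\lambda_4=3$ and $\nu_4=1$, this is the required bound.

*Part (b).* Let $\epsilon_i=1$ for $i\le k$ and $\epsilon_i=-1$ otherwise. Since both groups are closed under conjugation,

$$4\ln\mathcal J=\sum_{i\ne j}(1+\epsilon_i\epsilon_j)\ln|\gamma_i-\gamma_j|+\sum_{i,j}(1-\epsilon_i\epsilon_j)\ln|1-\gamma_i\bar\gamma_j| . \tag{8}$$

On the unit circle $e^{-2}\le|H|\le e^2$. Bernstein's inequality, applied to $H$ and to its reversal, gives $1-|\gamma_i|\ge e^{-4}/l$. Put $a_i^*=\max_{j\ne i}a_{ij}$ and $r_i=e^{-5}l^{-1}2^{-a_i^*}$. The discs with centres $\gamma_i$ and radii $r_i$ are disjoint and lie in the unit disc.

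Spread the charge $\epsilon_i$ uniformly on the boundary of the $i$th disc. The Green kernel $\ln|1-z\bar z'|-\ln|z-z'|$ is positive definite, so the energy of these charges is nonnegative. By the mean value property, this says

$$\sum_{i\ne j}\epsilon_i\epsilon_j\ln|\gamma_i-\gamma_j|-\sum_{i,j}\epsilon_i\epsilon_j\ln|1-\gamma_i\bar\gamma_j|\le\sum_i\ln\frac1{r_i}.$$

Also $\sum_{i,j}\ln|1-\gamma_i\bar\gamma_j|=-\sum_{j\ge1}j\Sigma_j^2\le0$. Substituting both facts in (8),

$$\mathcal J\le L^{KL}\,\Delta([l])^{1/2}\,2^{\frac14\sum_ia_i^*}. \tag{9}$$

Now include each index in $S$ independently with probability $1/\sqrt2$, and put $\beta=1-1/\sqrt2$. Then $\mathbb E\ln\Delta(S)=\frac12\ln\Delta([l])$, and

$$\mathbb E\log_2\frac{w(S)}{w([l])}=\sum_B\big(\beta|B|-\beta^{|B|}\big)\ge\frac14\sum_{|B|\ge2}|B|=\frac14\sum_ia_i^* .$$

Here we used $m(\beta-\frac14)\ge\beta^m$ for $m\ge2$, which is an equality at $m=2$. By (9) and Lemma 3, each cell contributes at most $L^{KL}\rho^{l/\sqrt2}$ to the integral in (3).

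Let $a=\lceil l^2+l\log_2\frac1\rho\rceil$. At most $l^l(a+1)^l$ cells have all labels at most $a$. In the other cells, two points are within $2^{-a}$ of each other. These cells have total measure at most $L^{KL}2^{-a}$, and $\mathcal J\le2^{l^2}$, so together they contribute at most $L^{KL}\rho^l$. ∎

**Lemma 5.** Let $Z$ be a standard Gaussian vector, and let $U=b+a^{\mathsf T}Z+Z^{\mathsf T}DZ$, where $D$ is symmetric, $\|D\|\le K$ and $\|a\|\ge c\sqrt n$. Let $R$ be the norm of a polynomial in $Z$ of degree at most two with values in a normed space. Then, for every $t$,

$$\Pr\{|U-t|\le R\}\le K\delta\,(1+\mathbb ER).$$

*Proof.* Put $e=a/\|a\|$ and write $Z=\zeta e+Z'$, with $\zeta$ standard normal and independent of $Z'$. Then $U-t=\alpha\zeta+\beta+(e^{\mathsf T}De)\zeta^2$, where $\alpha=\|a\|+2e^{\mathsf T}DZ'$ and $\beta$ depend only on $Z'$. By Chebyshev's inequality, $\alpha\ge\|a\|/2$ except with probability $K/n$.

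The coefficients of a quadratic polynomial in $\zeta$ are its Gaussian averages against three fixed bounded functions. Hence $R\le K(1+\zeta^2)\,\mathbb E[R\mid Z']$. The event therefore implies $|\alpha\zeta+\beta|\le R'(1+\zeta^2)$, where $R'=K(1+\mathbb E[R\mid Z'])$.

On $m\le|\zeta|<m+1$, this confines $\zeta$ to an interval of length $K\delta R'(1+m)^2$, and there its density is at most $e^{-m^2/2}$. Sum over $m\ge0$ and average over $Z'$. ∎

A finite sum of norms of quadratic polynomials is again such a norm, so Lemma 5 applies to these sums too.

**Lemma 6.** Let $1\le l'\le l$ and $\Lambda=\max\{0,\ \ln(\delta^{-l'}\operatorname{vol}\mathcal E_{l'}(\delta))\}$. Then

$$\ln M_l^{\rm blind}(n)\le t_n+\tfrac12\ln n-\Lambda+KL\ln L .$$

The same bound with $\Lambda=0$ holds for $M_l^{\rm inf}(n)$.

*Proof.* *A prior on the channel.* Let $\sigma=1$ and $k=\lfloor l'/2\rfloor$. Draw $(p,q)$ uniformly from $\mathcal E_{l'}(\delta)$ and put $q^*(z)=z^{l'-k}q(1/z)$. Let $H=g\,p\,q^*$, with $g>0$ chosen so that $I(h,1)=C$. Denote the law of $h$ by $\Pi$. These channels belong to $\mathcal F$.

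On the circle $|H|=g|pq|$, so $|g-\sqrt P|\le K\delta$. Expanding the equation $I=C$ to second order, we obtain

$$\big||H|^2-P\big|\le K\delta,\qquad \big|\langle|H|^2\rangle-P\big|\le K\delta^2 . \tag{10}$$

Write $p=z^k+a$ and $q^*=1+b$, so that $pq^*=z^k+a+z^kb+ab$. The terms $a$ and $z^kb$ have disjoint supports, and $\|a\|_1,\|b\|_1\le\frac1{10}$. So the map $(p,q)\mapsto pq^*$ multiplies $\ell_1$ distances by at least $\frac9{10}$. The pairs mapped into one Euclidean ball of radius $\delta$ thus have volume at most $(KL\delta)^{l'}$. Consequently,

$$\Pi(\text{any ball of radius }\delta)\le L^{KL}e^{-\Lambda}. \tag{11}$$

Note that $\Lambda\le L\ln n$. For the informed decoder, take instead the point mass at $H=\sqrt P$, and $\Lambda=0$.

*An auxiliary output law.* We may assume that $\|x\|^2=n$ for all codewords. To arrange this, append $l$ zeros and one further symbol to each codeword. This replaces $n$ by $n+L$ and changes the claimed bound by $O(L)$.

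In this proof $\hat r=(\hat r_1,\dots,\hat r_l)$. Let $f_0$ be the density of $N$ independent centred normal variables of variance $1+P$. Let $f$ be the probability density proportional to $f_0(y)\exp(K_1\sqrt n\,\|\hat r(y)\|)$, where the constant $K_1$ is chosen below.

The normalizing integral is at most $e^{KL}$. Indeed, $\|\hat r\|\le2\max_vv^{\mathsf T}\hat r$ over a set of at most $5^l$ unit vectors. Each $\sqrt n\,v^{\mathsf T}\hat r(y)$ is a traceless quadratic form with bounded Hilbert–Schmidt norm and operator norm at most $\sqrt{l/n}$. Its exponential moment of any fixed order under $f_0$ is therefore bounded.

Put $\overline W=\int W_{(h,1)}\,d\Pi(h)$. The code has average error at most $\varepsilon$ on $\overline W$. The probability that decoding is correct and $\overline W(Y|X)\le M\delta f(Y)$ is at most $\delta$. As in [17], this gives

$$\varepsilon\ge\Pr\Big\{\ln\frac{\overline W(Y|X)}{f(Y)}\le\ln(M\delta)\Big\}-\delta . \tag{12}$$

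*The likelihood ratio.* Fix a codeword $x$ and a channel $h$ drawn from $\Pi$, and let $Y=h*x+Z$. By (10),

$$\big|\|h*x\|^2-nP\big|\le K+K\sqrt n\,\|\hat r(x)\| .$$

Therefore

$$\ln\frac{W_{(h,1)}(Y|x)}{f_0(Y)}\le U+KL+K_2\sqrt n\,\|\hat r(x)\|,\qquad U=nC+\frac{2(h*x)^{\mathsf T}Z-P(\|Z\|^2-N)}{2(1+P)},$$

where $K_2$ does not depend on $K_1$. Choose $K_1=(K_2+1)/P$. The triangle inequality gives

$$\ln\frac{W_{(h,1)}(Y|x)}{f(Y)}\le U+KL-\sqrt n\,\|\hat r(x)\|+K_1\sqrt n\,\|\hat r(Y)-P\hat r(x)\| . \tag{13}$$

By (10), $|\hat r_j(h*x)-P\hat r_j(x)|\le K\delta$. The noise adds to each coordinate a centred term of variance at most $K/n$. So the last term of (13) has mean at most $K\sqrt L$.

Let $Z_x$ be the projection of $Z$ on the span of the $L$ shifts of $x$. For $v$ in this span, $v^{\mathsf T}Z-\frac12\|v\|^2\le\|Z_x\|^2-\frac14\|v\|^2$. Hence

$$\frac{\overline W(Y|x)}{W_{(h,1)}(Y|x)}\le e^{\|Z_x\|^2}\int e^{-\|(h'-h)*x\|^2/4}\,d\Pi(h') . \tag{14}$$

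If $\|\hat r(x)\|\le1/(4\sqrt L)$, the Gram matrix of the shifts has all eigenvalues at least $n/2$. A ball of radius $j\delta$ is covered by $(3j)^L$ balls of radius $\delta$, so (11) bounds the integral in (14) by $L^{KL}e^{-\Lambda}$. In the opposite case, the integral is at most $1$, and $\sqrt n\,\|\hat r(x)\|\ge L\ln n\ge\Lambda$. In both cases, (13) and (14) give

$$\ln\frac{\overline W(Y|x)}{f(Y)}\le U-\Lambda+R,$$

where $R$ is as in Lemma 5 and $\mathbb ER\le KL\ln L$.

By (10), $U$ has mean $nC$ and variance $nV+O(\sqrt n)$. After a rotation of $Z$ it is a sum of $N$ i.i.d. variables with bounded third moments. The Berry–Esseen theorem, Lemma 5 and (12) yield

$$\varepsilon\ge Q\Big(\frac{nC-\Lambda-\ln(M\delta)}{\sqrt{nV}}\Big)-K\delta L\ln L .$$

Solving for $\ln M$ proves the lemma. ∎

We now construct the decoder. Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Codewords are drawn from the law $\mu$ obtained by conditioning $\varphi$ on the shell $n-1\le\|x\|^2\le n$. This shell has Gaussian probability at least $c\delta$.

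For a channel $\theta$, let $A_\theta$ be the $N\times n$ matrix of $x\mapsto h*x/\sigma$, and put

$$i_\theta(x,y)=\ln\frac{W_\theta(y|x)}{\int W_\theta(y|x')\varphi(x')\,dx'} .$$

Call $\theta\in\mathcal F$ *flat* if $I(\theta)\le C+\delta$ and $P/2\le|H|^2/\sigma^2\le2P$ on the unit circle. We use two approximating sets, each of size at most $n^{KL}$.

- $\mathcal S\subset\mathcal F$ is an $n^{-5}$-net of $\mathcal F$. Every channel in $\mathcal F$ is within total variation distance $1/n$ of a channel in $\mathcal S$, uniformly over the inputs.
- $\mathcal S'$ is a maximal set of flat channels whose points $(h/\sigma,\ln\sigma)$ are $\delta$-separated in the $\ell_1$ norm.

Let $r_j(\theta)$ be the Fourier coefficients of $\sigma^2+|H|^2$. For $\theta\in\mathcal S'$ put

$$d_\theta(y)=\frac{\sqrt n}{\sigma^2}\Big(\sum_{j=0}^l\big(\hat r_j(y)-r_j(\theta)\big)^2\Big)^{1/2},\qquad \omega_\theta(y)=\frac{e^{-d_\theta(y)}}{\sum_{\theta'\in\mathcal S'}e^{-d_{\theta'}(y)}} .$$

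Call a flat $\theta$ *admissible* for $y$ if $\|A_\theta^{\mathsf T}y\|\ge\sigma P\sqrt n/4$. The decoder chooses the codeword maximizing

$$u(x,y)=\max\Big\{\max_{\theta\in\mathcal S}\big[i_\theta(x,y)-\ln(n|\mathcal S|)\big],\ \max_{\theta\in\mathcal S'\text{ admissible}}\big[i_\theta(x,y)+\ln\omega_\theta(y)\big]\Big\}.$$

Ties count as errors. Finally, put

$$\mathcal N=1+\sup_{\delta\le\rho\le1/3}\rho^{-L}v_l(\rho).$$

By Lemma 4(b), $\mathcal N\le n^{KL}$.

**Lemma 7.** For all $y$ and $t$,

(a) $\sum_{\theta\in\mathcal S'}e^{-d_\theta(y)}\le L^{KL}\mathcal N$;

(b) $\mu\{x:u(x,y)\ge t\}\le K\delta e^{-t}$.

*Proof.* (a) Let $1\le j\le n^{1/4}$, and consider the $\theta\in\mathcal S'$ with $d_\theta(y)\le j$. Their spectra $\sigma^2+|H|^2$ are all within relative error $2\sqrt L\,j\delta$ of one trigonometric polynomial. So the logarithms of these spectra differ from each other by at most $KLj\delta$.

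We have $\ln\sigma^2=\langle\ln(\sigma^2+|H|^2)\rangle-2I(\theta)$ and $C\le I(\theta)\le C+\delta$. Hence the values $\ln\sigma$ also differ by at most $KLj\delta$. By flatness, so do the functions $\ln(|H|/(\sigma\sqrt P))$, and these functions are bounded by $1$ in absolute value.

The open $\ell_1$ balls of radius $\delta/2$ about the points $(h/\sigma,\ln\sigma)$ are disjoint, and each has volume $\delta^{L+1}/(L+1)!$. By the preceding estimates, they lie in a set of volume at most $KLj\delta\cdot P^{L/2}v_l(KLj\delta)$. Thus there are at most $(Lj)^{KL}\mathcal N$ of them.

Multiply by $e^{1-j}$ and sum over the integers $j\le n^{1/4}$. The remaining channels contribute at most $n^{KL}e^{1-n^{1/4}}\le1$.

(b) The function $\varphi(x)e^{i_\theta(x,y)}$ is a probability density in $x$. Hence, for every $\theta$,

$$\mu\{i_\theta(\cdot,y)\ge t\}\le K\sqrt n\,e^{-t}. \tag{15}$$

We show that for flat admissible $\theta$,

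$$\mu\{i_\theta(\cdot,y)\ge t\}\le K\delta e^{-t}. \tag{16}$$

The density just mentioned is that of $X'=m+D^{1/2}G$, where $G$ is standard Gaussian, $D=(\mathrm{Id}+A_\theta^{\mathsf T}A_\theta)^{-1}$ and $m=DA_\theta^{\mathsf T}y/\sigma$. Moreover,

$$i_\theta(X',y)=\tfrac12\big(\|X'\|^2-\|G\|^2-\ln\det D\big).$$

In an eigenbasis of $D$ we have $\|X'\|^2=\|m\|^2+\sum_j(2b_jG_j+\beta_jG_j^2)$ with $0<\beta_j\le1$. Flatness and admissibility give $\sum_jb_j^2\ge cn$.

Let $(s_1,s_2)\in[-1,1]^2$ and $\alpha_j=s_1+s_2\beta_j$. At this point the characteristic function of $(\|G\|^2,\|X'\|^2)$ has modulus

$$\prod_j(1+4\alpha_j^2)^{-1/4}\exp\Big(-\frac{2s_2^2b_j^2}{1+4\alpha_j^2}\Big)\le e^{-cn(s_1^2+s_2^2)} .$$

Esseen's inequality [15] bounds the probability of any unit square by an absolute constant times the integral of this modulus over $[-1,1]^2$. Here this gives $K/n$. So the probability that $X'$ lies in the shell and $i_\theta(X',y)\in[t+j,t+j+1)$ is at most $K/n$. Changing measure back to $\mu$ gives the bound $K\sqrt n\sum_{j\ge0}e^{-t-j}/n$, which is (16).

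Part (b) follows from (15), (16) and the union bound, since $\sum_\theta\omega_\theta(y)=1$. ∎

**Lemma 8.** Let $\pi(x,y)=\mu\{x':u(x',y)\ge u(x,y)\}$. There is $K_0=K_0(C,\varepsilon)$ such that, if

$$\ln M\le t_n+\tfrac12\ln n-\ln\mathcal N-K_0L\ln L, \tag{17}$$

then $\mathbb E\min\{1,M\pi(X,Y)\}\le\varepsilon-\delta$ whenever $X\sim\mu$ is sent through a channel $\theta\in\mathcal S$.

*Proof.* Let $\mathsf E$ be an independent exponential variable of mean $1$. By Lemma 7(b), it suffices to bound

$$\Pr\{u(X,Y)\le\ln(K\delta M)+\mathsf E\}. \tag{18}$$

If $\theta$ is flat, let $\theta'$ be a nearest point of $\mathcal S'$. Otherwise let $\theta'=\theta$.

*The distribution of $i_{\theta'}$.* Put $A=A_\theta$. Substituting $Y=\sigma(AX+Z)$ gives

$$i_{\theta'}(X,Y)=b+X^{\mathsf T}D_1X+X^{\mathsf T}D_2Z+Z^{\mathsf T}D_3Z .$$

For $\theta'=\theta$, writing $D=(\mathrm{Id}+AA^{\mathsf T})^{-1}$, we have

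$$D_1=\tfrac12A^{\mathsf T}DA,\qquad D_2=A^{\mathsf T}D,\qquad D_3=\tfrac12(D-\mathrm{Id}).$$

These matrices have norm at most $1$. In the flat case, passing from $\theta$ to $\theta'$ changes them by at most $K\delta$ in norm.

Write $X=\alpha G$, where $G$ is standard Gaussian and independent of $\|X\|$, and $\alpha=\|X\|/\|G\|$. Let $D_1^0$ be the traceless part of $D_1$. Then $i_{\theta'}(X,Y)=U+R_0$, where

$$U=b+\operatorname{tr}D_1+G^{\mathsf T}D_1^0G+G^{\mathsf T}D_2Z+Z^{\mathsf T}D_3Z,$$

$$R_0=(\alpha^2-1)G^{\mathsf T}D_1^0G+(\alpha-1)G^{\mathsf T}D_2Z+(\|X\|^2/n-1)\operatorname{tr}D_1 .$$

Since $\mathbb E(\alpha^2-1)^2\le K/n$, the Cauchy–Schwarz inequality gives $\mathbb E|R_0|\le K$. The usual tail bounds for Gaussian quadratic forms give $|R_0|\le K\ln n$ except with probability $1/n$.

The mean of $U$ is the mean of $i_{\theta'}$ under the input $\varphi$. For $\theta'=\theta$ it equals $\frac12\ln\det(\mathrm{Id}+A^{\mathsf T}A)$. This is at least $nI(\theta)$, because each ratio of consecutive Toeplitz determinants is at least the geometric mean of the symbol [16]. Passing to $\theta'$ lowers the mean by at most the conditional divergence of $W_\theta$ from $W_{\theta'}$, which is at most $Kn\delta^2$. Thus

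$$\mathbb EU\ge nI(\theta)-K .$$

Let $\beta_j$ be the eigenvalues of $A^{\mathsf T}DA$ and $\bar\beta$ their average. For $\theta'=\theta$,

$$\operatorname{Var}U=\sum_j\Big[\tfrac12(\beta_j-\bar\beta)^2+\beta_j(1-\beta_j)+\tfrac12\beta_j^2\Big]=\tfrac n2\big(1-(1-\bar\beta)^2\big).$$

Put $\ell=\ln(1+|H|^2/\sigma^2)$. The matrix $A^{\mathsf T}A$ is a principal submatrix of the $N\times N$ circulant with symbol $|H|^2/\sigma^2$, and $e^{-\ell}$ has total variation at most $2l$. Eigenvalue interlacing and a Riemann sum give $1-\bar\beta=\langle e^{-\ell}\rangle+O(L/n)$. In both cases, therefore,

$$\operatorname{Var}U=nV(\theta)+O(\sqrt n),\qquad V(\theta)=\tfrac12\big(1-\langle e^{-\ell}\rangle^2\big).$$

By Jensen's inequality, $V(\theta)\le\frac12(1-e^{-4I(\theta)})\le V+2(I(\theta)-C)$. Up to a constant, $U$ is a Gaussian quadratic form with bounded eigenvalues. Its Berry–Esseen error is thus at most $K/\sqrt{\operatorname{Var}U}$.

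*Channels that are not flat.* We claim that

$$nI(\theta)-\sqrt{nV(\theta)}\,Q^{-1}(\varepsilon)\ge t_n+c\sqrt n/L . \tag{19}$$

If $I(\theta)>C+\delta$, this follows from the bound on $V(\theta)$. Otherwise the trigonometric polynomial $|H|^2/\sigma^2-P$ has maximum modulus at least $P/2$. By Bernstein's inequality, its modulus is at least $P/4$ on an arc of length $1/l$. On that arc $|\ell-2I(\theta)|\ge c$, so strict convexity gives $\langle e^{-\ell}\rangle\ge e^{-2I(\theta)}+c/L$. Hence $V(\theta)\le V-c/L$. Since $Q^{-1}(\varepsilon)>0$, (19) follows.

On $\mathcal F$ we have $\ell\le K(1-e^{-\ell})\ln n$, so $V(\theta)\ge c/\ln n$. Using the first term in the definition of $u$, and then (19), we bound (18) by

$$\Pr\{U\le t_n+KL\ln n\}+\frac2n\le\varepsilon-\frac cL+K\sqrt{\frac{\ln n}n}\le\varepsilon-\delta .$$

*Flat channels.* Here $V(\theta)\ge c$, and the eigenvalues of $A^{\mathsf T}A$ lie in $[P/2,2P]$. So $\|A_{\theta'}^{\mathsf T}AX\|\ge(P/2-K\delta)\sqrt{n-1}$. The component of $A_{\theta'}^{\mathsf T}Z$ along this vector has bounded variance. Thus $\theta'$ is admissible except with probability $K/n$.

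By Lemma 7(a) and (17), the probability (18) is at most $\Pr\{U\le t+R\}+K/n$, where

$$t=t_n-(K_0-K)L\ln L,\qquad R=|R_0|+d_{\theta'}(Y)+\mathsf E .$$

Each $\hat r_j(Y)/\sigma^2$ is a quadratic form in $(X,Z)$ of norm at most $K/n$. Its variance is at most $K/n$, and its mean is within $K\delta$ of $r_j(\theta')/\sigma^2$. Hence $\mathbb ER\le K\sqrt L$.

All $n$ singular values of $D_2$ are at least $c$, so $\|D_2^{\mathsf T}G\|\ge c\sqrt n$ except with probability $K/n$. Apply Lemma 5 conditionally on $(G,\|X\|,\mathsf E)$. Then apply the Berry–Esseen theorem, using $\mathbb EU\ge nC-K$ and $\operatorname{Var}U\le nV+K\sqrt n$. We obtain

$$\Pr\{U\le t+R\}\le\Pr\{U\le t\}+K\delta\sqrt L\le\varepsilon-c(K_0-K)\,\delta L\ln L+K\delta\sqrt L .$$

A sufficiently large $K_0$ completes the proof. ∎

**Lemma 9.** We have

$$\ln M_l^{\rm blind}(n)\ge t_n+\tfrac12\ln n-\ln\mathcal N-KL\ln L .$$

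The same bound with $\mathcal N=1$ holds for $M_l^{\rm inf}(n)$.

*Proof.* Let $M$ be the largest integer satisfying (17). Then $M=e^{nC-o(n)}$, while $|\mathcal S|=e^{o(n)}$. Draw $X_1,\dots,X_M$ independently from $\mu$. For $\theta\in\mathcal S$ and $Y\sim W_\theta(\cdot|x)$, put

$$a_\theta(x)=\Pr\{M\pi(x,Y)>1\},\qquad b_\theta(x,x')=\Pr\{M\pi(x,Y)\le1,\ u(x',Y)\ge u(x,Y)\}.$$

Then $\mathbb E\,b_\theta(x,X_1)\le1/M$ for every $x$. By Lemma 8, $\mathbb Ea_\theta+M\,\mathbb Eb_\theta\le\varepsilon-\delta$.

Call $x'$ *bad* if $\mathbb E\,b_\theta(X_1,x')>M^{-1/2}$ for some $\theta\in\mathcal S$. By Markov's inequality, the bad set has $\mu$-measure at most $|\mathcal S|M^{-1/2}$. Delete the bad codewords. Let $b'_\theta(x,x')$ be zero for bad $x'$ and equal to $b_\theta(x,x')$ otherwise. The sum of the error probabilities of the remaining codewords, divided by $M$, is at most

$$\frac1M\sum_ia_\theta(X_i)+\frac1M\sum_{i\ne j}b'_\theta(X_i,X_j). \tag{20}$$

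The mean of (20) is at most $\varepsilon-\delta$. Its first term has variance at most $1/M$. The function $g(x)=\mathbb Eb'_\theta(x,X_1)+\mathbb Eb'_\theta(X_1,x)$ is at most $2M^{-1/2}$ and has mean at most $2/M$. Counting the pairs of summands that share an index, we bound the variance of the second term by

$$2\,\mathbb E(b'_\theta)^2+M\,\mathbb Eg^2\le6M^{-1/2}.$$

By the inequalities of Chebyshev and Markov, there is a realization in which (20) is at most $\varepsilon-\delta+1/n$ for all $\theta\in\mathcal S$ and at most $M/n$ codewords are deleted. Passing from $\mathcal S$ to $\mathcal F$ adds at most $1/n$ to the error probability. The resulting code has average error at most $\varepsilon$ on all of $\mathcal F$.

An informed decoder replaces the channel by a nearest $\theta\in\mathcal S$. It uses $u=i_\theta$ if $\theta$ is flat and admissible, and $u=i_\theta-\ln n$ otherwise. Lemma 7(b) holds for this score by (15) and (16). The proof of Lemma 8 applies with $\theta'=\theta$, with $\mathcal N=1$ and without the term $d_{\theta'}$. The selection above is unchanged when the score depends on $\theta$. ∎

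We can now state the main theorem.

**Theorem 1.** Fix $l\ge1$, $C>0$ and $0<\varepsilon<1/2$. For the class $\mathcal F$ of Definition 1, as $n\to\infty$,

$$\ln M_l^{\rm inf}(n)=nC-\sqrt{nV}\,Q^{-1}(\varepsilon)+\tfrac12\ln n+O(1),$$

$$\ln M_l^{\rm blind}(n)=nC-\sqrt{nV}\,Q^{-1}(\varepsilon)+\big(\tfrac12-\kappa_l\big)\ln n-\nu_l\ln\ln n+O(1).$$

Here $\kappa_l=(l-\lambda_l)/2$, with $\lambda_l$ given by (2). The number $\nu_l$ is $1$ if $l+1$ is a Pell number at least $5$, and $0$ otherwise.

**Remark 1.** The converse uses only channels with $\sigma=1$ that tend to a single-tap channel as $n\to\infty$. So the expansions do not change if the noise level is known to equal $1$, or if the range of $h$ is reduced to any fixed ball about the origin of radius larger than $\sqrt P$.

*Proof.* By Lemma 2, the quantity $\Lambda$ of Lemma 6, with $l'=l$, is at least $\kappa_l\ln n+\nu_l\ln\ln n-K_l$. By Lemma 4(a), $\ln\mathcal N\le\kappa_l\ln n+\nu_l\ln\ln n+K_l$. Lemmas 6 and 9 now give both expansions. The description of $\nu_l$ is Lemma 1(c). ∎

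## IV. Numerical Result

The table evaluates Theorem 1. The last row shows the coefficient that a cost of $\frac12\ln n$ per tap would give.

| Number of taps $l+1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 12 | 29 | 70 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\lambda_l$ | 1 | 3/2 | 7/3 | 3 | 15/4 | 22/5 | 31/6 | 8 | 20 | 49 |
| $\kappa_l$ | 0 | 1/4 | 1/3 | 1/2 | 5/8 | 4/5 | 11/12 | 3/2 | 4 | 10 |
| $\nu_l$ | 0 | 0 | 0 | 1 | 0 | 0 | 0 | 1 | 1 | 1 |
| $(l+1)/2$ | 1 | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 | 6 | 29/2 | 35 |

Two unknown taps and an unknown noise level cost only a bounded number of nats. With five taps the $\ln n$ term cancels, and the third-order term is $-\ln\ln n$. From six taps on, the coefficient of $\ln n$ is negative.

## V. Discussion

Lemmas 6 and 9 are uniform in $l$, so the memory may grow with the blocklength, as it does in [1].

**Theorem 2.** Fix $C>0$ and $0<\varepsilon<1/2$. For the class $\mathcal F$ of Definition 1, uniformly for $1\le l\le n^{1/10}$,

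$$\ln M_l^{\rm blind}(n)=nC-\sqrt{nV}\,Q^{-1}(\varepsilon)-\frac{2-\sqrt2}{4}\,l\ln n+O\big(\ln n+l\ln(l\ln n)\big).$$

In particular, if $l\to\infty$ and $l=n^{o(1)}$, then

$$\ln M_l^{\rm inf}(n)-\ln M_l^{\rm blind}(n)=\Big(\frac{2-\sqrt2}{4}+o(1)\Big)\,l\ln n .$$

*Proof.* Lemma 4(b) gives $\ln\mathcal N\le\frac12(1-\frac1{\sqrt2})\,l\ln n+KL\ln(L\ln n)$. The lower bound follows from Lemma 9.

For $l\ge2$, let $l'$ be the largest even number not exceeding $l$. Lemmas 2 and 1(a) give $\Lambda\ge\frac12(1-\frac1{\sqrt2})\,l\ln n-K\ln n-KL\ln L$. For $l=1$ this inequality is trivial. The upper bound follows from Lemma 6.

The same two lemmas give $\ln M_l^{\rm inf}(n)=t_n+\frac12\ln n+O(L\ln L)$, which proves the last statement. ∎

The logarithmic loss comes from not knowing which zeros of $H$ lie inside the unit circle. Suppose that $\mathcal F$ is restricted to the minimum phase channels, for which $H$ has no zero in the open unit disc. By Rouché's theorem, the small balls in the proof of Lemma 7(a) then contain only minimum phase filters. So only $k=0$ occurs in (3). In that case $\mathcal J$ is the modulus of the Jacobian of $(\Sigma_1,\dots,\Sigma_l)$, and the volume is at most $K_l\rho^L$. For fixed $l$, blind decoding of this subclass therefore loses only $O(1)$ nats.

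The theorems describe the worst case over the class, and they use $\varepsilon<1/2$ to make the flat channels the worst ones. Theorem 2 identifies the leading constant of the loss only for $l=n^{o(1)}$, since its error term is comparable to the loss when $l$ is a power of $n$. The decoder searches over all codewords and is not computationally efficient.
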